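# A Unit Root Counts Twice: Shrinkage Estimators for Cointegrated Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when least squares in a vector autoregression can be improved, at no asymptotic cost, by shrinking it towards a cointegrated sub-model. The model has i.i.d. errors with bounded fourth moments, zero initial values and no deterministic terms. The loss is the squared error of the fitted conditional means. The sub-model imposes $q$ unit roots, which is $q^2$ restrictions, and $s$ smooth restrictions on the short-run coefficients.

We show that the shrinkage dimension is $2q^2+s$. If it is at least three, there is an estimator whose risk is asymptotically no larger than that of least squares, uniformly over all coefficient values including explosive ones, and is smaller by a fixed amount on any given compact part of the sub-model. If it is at most two and that part has relative interior, there is no such estimator, even with Gaussian errors. Thus two restrictions suffice once the sub-model has a unit root.

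The central step shows that, under this loss, the maximum likelihood estimator of an Ornstein-Uhlenbeck drift matrix is admissible only in dimension one. For $s\ge3$ we give a closed-form rule for the limit problem and bound its distance from the largest possible gain. We also show that the conventional Stein rule, pointed at a random walk in a model with two or more lags, does not dominate least squares.

## 1 Introduction

The generalized shrinkage estimator of Hansen (2008, 2016) is built from an unrestricted estimator $\hat\theta_n$, an estimator $\tilde\theta_n$ which obeys $r$ restrictions, and the Wald distance $D_n$ between them:

$$\hat\theta_n^*=\hat\theta_n-\left(\frac{r-2}{D_n}\right)_1(\hat\theta_n-\tilde\theta_n),\tag{1}$$

where $(a)_1=\min(a,1)$. If $\hat\theta_n$ is asymptotically normal and $r\ge3$, then (1) has lower local asymptotic risk than $\hat\theta_n$. This covers stationary time series. But the usual targets for a vector autoregression (VAR) are not stationary. They are the random walk at the center of the Minnesota prior, the VAR in differences, and the error-correction model.

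This paper gives a necessary and sufficient condition for shrinkage towards such targets. The obstacle is that near a unit root the information matrix stays random in the limit and depends on the score. Stein's identity is then unavailable, and the risk of least squares varies with the local parameter. We replace the identity with an inequality. The log-likelihood is still quadratic, so we can integrate by parts along any flow of the sufficient statistics. If the information decreases along the flow, the term which involves the unknown parameter has a favorable sign. It is then enough to control a density on one cone of sample values, and the conclusion holds at every parameter value.

We obtain four results. First, each unit-root restriction counts twice towards Stein's threshold of three. In particular there is a Stein effect in the AR(2), which has two coefficients. Second, the improvement is feasible, allows nonlinear restrictions and non-Gaussian errors, and does no asymptotic harm anywhere in the coefficient space. Third, with three or more short-run restrictions a simple rule achieves a gain whose shortfall from the best possible we bound explicitly. Fourth, (1) itself fails to dominate.

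With fewer than three short-run restrictions, the gain we construct is positive but small, and we do not determine its largest value. Our loss measures in-sample fit, and we prove nothing about out-of-sample forecast loss.

Several lines of work are related. Stein (1956, 1981) and James and Stein (1961) treated the normal mean. Cheng, Liao and Shi (2019) proved uniform asymptotic dominance for averaged GMM estimators, and Kitagawa and Martinalli (2026) applied the Stein rule to macroeconomic policy. Both work with normal limits. Doan, Litterman and Sims (1984) developed Bayesian shrinkage towards the random walk. Hansen (2010), the closest antecedent, studied the risk of averaging estimators in a scalar autoregression with a near unit root. Phillips (1988) and Jeganathan (1995) developed the limit theory, and Ploberger and Phillips (2012) studied optimal estimation within it. Sims and Uhlig (1991) stressed that the likelihood keeps its Gaussian shape at a unit root. Inadmissibility in two dimensions is known for Poisson means (Clevenson and Zidek, 1975) and gamma scales (Berger, 1980). Our construction draws on integration by parts in exponential families (Hudson, 1978), Brown's (1971) link between inadmissibility and transience, and the flow criterion for transience of Lyons (1983). We know of no earlier dominance criterion for cointegration restrictions.

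Section 2 states the main theorem. Section 3 presents the limit problem and converts its rules into feasible estimators. Section 4 constructs the unit root shrinkage estimator. Section 5 examines the size of the gain, and Section 6 the conventional rule. Proofs are in the Appendix.

## 2 Shrinkage Dimension

We observe $y_1,\dots,y_n\in\mathbb R^m$ from

$$\Delta y_t=\Pi y_{t-1}+\sum_{i=1}^{p-1}\Gamma_i\Delta y_{t-i}+e_t=\theta x_t+e_t,$$

where $\theta=(\Pi,\Gamma_1,\dots,\Gamma_{p-1})$ ranges over all of $\Theta=\mathbb R^{m\times mp}$.

**Assumption 1** *We have $y_t=0$ for $t\le0$. The $e_t$ are i.i.d. with a law $F$ in one of the classes*

$$\mathcal F_j=\{F:\ \mathrm Ee_t=0,\ \ \Sigma=\mathrm Ee_te_t'\ge I/j,\ \ \mathrm E|e_t|^4\le j\},\qquad j=1,2,\dots$$

For $0\le q\le m$, let $\mathcal M_q$ be the set of $\theta$ for which $\Pi$ has rank $m-q$, exactly $q$ eigenvalues of the companion matrix equal one, and the others lie inside the unit circle. These are the processes with $q$ common trends, and $\mathcal M_0$ is the stationary region. On $\mathcal M_q$ write $\Pi=\alpha\beta'$, where $\alpha$ and $\beta$ have $m-q$ columns. A *short-run direction* is a change in $\theta$ which alters $\alpha$ and the $\Gamma_i$ but not $\beta$. The sub-model is

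$$\Theta_0=\{\theta\in\mathcal M_q:h(\theta)=0\},$$

where $h$ takes values in $\mathbb R^s$ and $s=0$ is allowed.

**Assumption 2** *$\Theta_0$ is non-empty and $h$ is continuously differentiable near $\Theta_0$. At each point of $\Theta_0$, the derivative of $h$ restricted to the short-run directions has rank $s$.*

There are $r=q^2+s$ restrictions. We define the *shrinkage dimension* as

$$d=2q^2+s.$$

Let $\hat\theta_n$ be least squares, $\hat\Sigma_n$ its residual covariance matrix, and $M_n=\sum_{t\le n}x_tx_t'$. The loss is

$$\ell_n(T,\theta)=\operatorname{tr}\Sigma^{-1}(T-\theta)M_n(T-\theta)'=\sum_{t=1}^n|\Sigma^{-1/2}(T-\theta)x_t|^2.$$

In the stationary case this is asymptotically Hansen's generalized loss. Set $L_n=\ell_n(\hat\theta_n,\theta)$, which is at most $\sum e_t'\Sigma^{-1}e_t$. The risk reduction from an estimator $T=(T_n)$ is

$$G_n(\theta,F)=\mathrm EL_n-\mathrm E\ell_n(T_n,\theta).$$

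No trimming is used. We call $T$ *safe* if

$$\liminf_{n\to\infty}\ \inf_{\Theta\times\mathcal F_j}G_n\ge0\quad\text{for every }j.$$

Its *gain* on a set $\Theta_1$ is $\inf_j\liminf_n\inf_{\Theta_1\times\mathcal F_j}G_n$.

**Theorem 1** *Under Assumptions 1 and 2:*

1. *If $d\ge3$, there is $g>0$, depending only on $q$ and $s$, such that for every compact $\Theta_1\subset\Theta_0$ some safe estimator has gain at least $g$ on $\Theta_1$.*
2. *If $d\le2$ and $\Theta_1$ has an interior point relative to $\Theta_0$, no safe estimator has positive gain on $\Theta_1$. This remains true if $F$ is a known normal law.*

For $q=0$ the condition is $r\ge3$. For $q\ge1$ it is $r\ge2$.

**Example 1** *(Cointegration rank) With $s=0$, safe shrinkage towards the error-correction model is possible if and only if it has at least two common trends.*

**Example 2** *(Random walk) For $\Theta_0=\{0\}$ we have $q=m$, $s=m^2(p-1)$ and $d=m^2(p+1)$. Safe shrinkage is possible in every VAR except the scalar AR(1).*

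**Example 3** *(Unit root) In a scalar AR($p$), no safe estimator gains uniformly on an open part of the unit root model. One further short-run restriction makes a uniform gain possible.*

When $q=1$, part 2 uses slightly explosive alternatives. We make no impossibility claim for a parameter space which excludes them.

## 3 Asymptotic Distribution and Feasible Estimation

In the *limit problem* we observe independently

$$dX=CX\,dt+dW\ \text{ on }[0,1],\quad X(0)=0,\qquad Z\sim\mathrm N(\zeta,I_s).\tag{2}$$

Here $W$ is a standard Brownian motion in $\mathbb R^q$, and $C\in\mathbb R^{q\times q}$ and $\zeta\in\mathbb R^s$ are unknown. Put

$$H=\int_0^1XX'dt,\qquad S=\int_0^1dX\,X',\qquad K=SH^{-1}.$$

The maximum likelihood estimator is $(K,Z)$. Write $\langle a,b\rangle_H=\operatorname{tr}aHb'$, with norm $|\cdot|_H$, and

$$D_1=|K|_H^2,\quad D_2=|Z|^2,\quad L_1=|K-C|_H^2,\quad L=L_1+|Z-\zeta|^2.$$

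The likelihood ratio of $C$ against $0$ is $e^{(D_1-L_1)/2}$.

A *correction* is a function $\gamma=(\gamma_1,\gamma_2)$ of $(K,X(1),H,Z)$. It defines the estimator $(K-\gamma_1,Z-\gamma_2)$, whose risk reduction is

$$G(C,\zeta,\gamma)=\mathrm E\left[L-|K-\gamma_1-C|_H^2-|Z-\gamma_2-\zeta|^2\right].$$

Call $\gamma$ *compact* if it is continuous with compact support in the set where $H>0$. Call it *approximable* if there are compact $\gamma^j$ with

$$\liminf_j\inf_{C,\zeta}G(C,\zeta,\gamma^j)\ge0,\qquad G(0,0,\gamma^j)\to G(0,0,\gamma).$$

To apply a correction to data we need local coordinates. Fix a point of $\Theta_0$ with $\Pi=\alpha_*\beta_*'$. On a small neighborhood of it in $\Theta$, which we call a chart, define

$$\alpha=\Pi\beta_*,\qquad\beta'=(\alpha_*'\Pi\beta_*)^{-1}\alpha_*'\Pi,\qquad\kappa=\Pi-\alpha\beta'.$$

Then $\kappa=0$ exactly on $\mathcal M_q$. Choose $A=A(\theta,\Sigma)$ continuously so that $A\Sigma A'=I$ and its first $q$ rows $A_1$ satisfy $A_1\alpha=0$. Put $\tau'=A_1(I-\sum\Gamma_i)$, and let $z_t$ stack $\beta'y_{t-1},\Delta y_{t-1},\dots,\Delta y_{t-p+1}$.

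By the Granger representation theorem (Johansen, 1995, Chapter 4), $(\tau,\beta)$ is nonsingular, and $z_t$ follows a stable VAR(1) when $\Pi$ is replaced by $\alpha\beta'$. Let $\Omega>0$ be the stationary covariance matrix of that VAR(1). Define $\beta_\perp$ by $\beta'\beta_\perp=0$ and $\tau'\beta_\perp=I_q$, and define the matrix $N_n$ by

$$N_nx_t=\begin{pmatrix}n^{-1}\tau'y_{t-1}\\ n^{-1/2}\Omega^{-1/2}z_t\end{pmatrix}.$$

Partition $u\in\mathbb R^{m\times mp}$ as $(u_1,u_2)$, where $u_1$ has $q$ columns. Split $u_1$ into its first $q$ rows $u_{11}$ and the rest $u_{21}$. Let $\mathcal Du_2$ be the derivative of $h$ in the direction $A^{-1}(0,u_2)N_1$. The map $\mathcal D$ is onto by Assumption 2. Set

$$\mathcal J=(\mathcal{DD}^*)^{-1/2}\mathcal D,\qquad C_n=nA_1\kappa\beta_\perp,\qquad\zeta_n=\sqrt n(\mathcal{DD}^*)^{-1/2}h(\theta).$$

Hats will denote evaluation at $(\hat\theta_n,\hat\Sigma_n)$. Let $\hat H_n$ be the leading $q\times q$ block of $\hat N_nM_n\hat N_n'$. Evaluate $\gamma$ at $(\hat C_n,n^{-1/2}\hat\tau'y_n,\hat H_n,\hat\zeta_n)$ and put

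$$\delta_n=\hat A^{-1}\left(\begin{pmatrix}\gamma_1\\0\end{pmatrix},\ \hat{\mathcal J}^*\gamma_2\right)\hat N_n.$$

Reset $\delta_n$ to zero unless the eigenvalues of $\hat\Sigma_n$ and $\hat N_nM_n\hat N_n'$ lie in $[1/k,k]$. Finally, cover $\Theta_1$ by finitely many charts. Take continuous $\chi_i\ge0$, compactly supported in them, with $\sum\chi_i\le1$ and with equality on $\Theta_1$. The feasible estimator is

$$T_n=\hat\theta_n-\sum_i\chi_i(\hat\theta_n)\delta_{in},\tag{3}$$

where $\delta_{in}$ is computed in chart $i$.

**Theorem 2** *Let Assumptions 1 and 2 hold and let $\Theta_1\subset\Theta_0$ be compact. If $\gamma$ is compact, $j$ is given and $k$ is large enough, then (3) satisfies*

$$\liminf_n\inf_{\Theta\times\mathcal F_j}G_n\ge\min\Big\{0,\inf_{C,\zeta}G(C,\zeta,\gamma)\Big\},\qquad\liminf_n\inf_{\Theta_1\times\mathcal F_j}G_n\ge G(0,0,\gamma).\tag{4}$$

*If $\gamma$ is approximable, then (3) computed with $\gamma^{j_n}$ and the corresponding $k$ is safe and has gain at least $G(0,0,\gamma)$ on $\Theta_1$, provided $j_n\to\infty$ slowly enough.*

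We do not give an explicit rate for $j_n$.

## 4 Unit Root Shrinkage Estimator

A heuristic explains the factor two. Take $q=1$ and $C=-\lambda$ with $\lambda$ large. Then $H\approx1/(2\lambda)$, so the distance from $0$ to $C$ in standard errors is $\rho\approx\sqrt{2\lambda}$. Least squares is the posterior mean under $d\lambda=\rho\,d\rho$, which is the radial part of area in the plane. One more normal coordinate gives three dimensions, where Brownian motion is transient.

We turn to the construction. Let $q\ge1$. When $\operatorname{tr}K<0$ define $\lambda=-\operatorname{tr}K/q$ and $v=\sqrt\lambda X(1)$, and consider the cone

$$\mathcal C=\{(K,v):\lambda>\lambda_0,\ |K/\lambda+I|<\delta,\ |v|<1\}.$$

Lemma 5 shows that for suitable $\lambda_0$ and $\delta$, the density of $(K,v)$ on $\mathcal C$ is $fe^{-L_1/2}$. The function $f(K,v)$ is continuous, positive and free of parameters.

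Let $\phi$ be smooth and non-increasing, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. On $\mathcal C\times\mathbb R^s$ put

$$\psi=\lambda^{-q^2/2-1}\,\phi\!\left(\frac{\lambda_0}\lambda\right)\phi\!\left(\frac{|K/\lambda+I|^2}{\delta^2}\right)\phi(|v|^2)\,\phi\!\left(\frac{|Z|^2}\lambda\right),\qquad w=\frac{\epsilon\psi}f,$$

and put $w=0$ elsewhere. The *unit root shrinkage estimator* has the correction

$$\gamma=(wK,\ wZ/2).\tag{5}$$

**Theorem 3** *In the limit problem, $(K,Z)$ is admissible if and only if $d\le2$. If $q\ge1$, $d\ge3$ and $\epsilon>0$ is small enough, then (5) is approximable and $G(C,\zeta,\gamma)>0$ for every $(C,\zeta)$.*

With $s=0$, the maximum likelihood estimator of the drift matrix is thus admissible for $q=1$ and inadmissible for every $q\ge2$. The rule (5) acts only when the data look stationary, yet it lowers the risk at explosive $C$ as well.

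## 5 Size of the Risk Reduction

When $s\ge3$, the gain from the normal block can pay for much stronger shrinkage of the unit root block. Define

$$w_2=\left(\frac{s-2}{D_2}\right)_1,\quad b=\sqrt{5+(s-2)w_2}-\sqrt5,\quad w_1=\left(\frac{b^2}{D_1}\right)_1,\quad\gamma=(w_1K,\ w_2Z).\tag{6}$$

This moves $K$ by at most $b$, in the spirit of the limited translation rules of Efron and Morris (1971). Let $\mathrm E_0$ denote expectation at $(C,\zeta)=(0,0)$, where $D_1$ has the limit law of Johansen's trace statistic. Put $\bar g=\mathrm E_0D_1+s$.

**Theorem 4** *Let $s\ge3$. Then (6) is approximable and $G(C,\zeta,\gamma)>0$ for every $(C,\zeta)$. Under Assumptions 1 and 2, for each compact $\Theta_1\subset\Theta_0$ it yields a safe estimator with gain at least*

$$\bar g-2-\mathrm E_0(D_1-b^2)_+.\tag{7}$$

*If $\Theta_1$ has relative interior, no estimator, safe or not, has gain above $\bar g$.*

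For fixed $q$, the last term in (7) tends to zero as $s\to\infty$, by dominated convergence. With many short-run restrictions, safety therefore costs at most about two units of risk on the sub-model.

## 6 The Conventional Stein Rule

One might hope that (1) only needs a different constant. This is not so.

**Theorem 5** *Let $q\ge1$, $s\ge1$, $a>0$ and $\gamma=(a/(D_1+D_2))_1(K,Z)$. Then $G(C,\zeta,\gamma)<0$ for some $(C,\zeta)$. Consequently, if $p\ge2$, $\tilde\theta_n=0$ and $D_n=\operatorname{tr}\hat\Sigma_n^{-1}\hat\theta_nM_n\hat\theta_n'$, then (1) is not safe with any positive constant in place of $r-2$.*

The failure we exhibit occurs at a locally explosive root.

## 7 Appendix

Throughout, $c$ and $B$ are positive constants which may change from line to line. The first lemma uses the recursion of Lai and Wei (1982).

**Lemma 1** *If $\bar M>0$ is non-random and $a\ge1$, then for every $\theta$ and $F$,*

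$$\mathrm E\left[L_n1(\bar M\le M_n\le a\bar M)\right]\le2m^2p\log(1+a).$$

**Proof:** Replace $x_t$ by $x_t1(M_t\le a\bar M)$. This is predictable and changes nothing on the event. With the new regressors set

$$V_t=\bar M+M_t,\qquad Y_t=\Sigma^{-1/2}\sum_{i\le t}e_ix_i',\qquad Q_t=\operatorname{tr}Y_tV_t^{-1}Y_t'.$$

Then

$$\mathrm E_{t-1}Q_t\le Q_{t-1}+m\,x_t'V_t^{-1}x_t\le Q_{t-1}+m\log\frac{\det V_t}{\det V_{t-1}}.$$

Hence $\mathrm EQ_n\le m^2p\log(1+a)$. On the event, $L_n\le2Q_n$. ■

**Lemma 2** *Let the errors be normal. Suppose that along a sequence of parameters, and for some non-random nonsingular $N_n$, the matrix $\mathcal H_n=N_nM_nN_n'$ converges in distribution to an almost surely positive definite limit. Then $\mathrm P(L_n>t)\le Be^{-ct}$ for all $t>0$ and large $n$. The same holds for $L_1$ along a sequence of drifts in (2), with $H$ in place of $M_n$.*

**Proof:** Carbery and Wright (2001, Theorem 8) show that a polynomial $P$ of degree at most $k$ in any number of normal variables satisfies $\mathrm P(|P|\le\eta\mathrm E|P|)\le Bk\eta^{1/k}$. Applied to the tight sequence $\operatorname{tr}\mathcal H_n$, this shows that its mean is bounded. Applied to $\det\mathcal H_n$, whose mean is bounded away from zero, it gives $\mathrm P(\det\mathcal H_n\le\eta)\le B\eta^c$. Hence $\eta I\le\mathcal H_n\le I/\eta$ except with probability $B\eta^c$.

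Let $Y=\Sigma^{-1/2}\sum e_t(N_nx_t)'$. Integrating the likelihood ratio against a normal prior, as in de la Peña, Klass and Lai (2004), gives

$$\mathrm E\left[\det(I+\mathcal H_n/\eta)^{-m/2}\exp\left(\tfrac12\operatorname{tr}Y(\eta I+\mathcal H_n)^{-1}Y'\right)\right]=1.$$

So $\mathrm P(L_n>t)\le B\eta^c+B\eta^{-m^2p}e^{-t/4}$. Take $\eta=e^{-t/(8m^2p)}$.

In (2) the entries of $H$ are mean-square limits of quadratic polynomials, and the same proof applies. ■

In particular, $\mathrm EL$ is finite and locally bounded in $(C,\zeta)$.

**Lemma 3** *Let $\theta$ range over a compact part of a chart, and $\Sigma,\tilde\Sigma$ over a compact set of positive definite matrices. Let $\tilde\theta=\theta+A^{-1}uN_n$ with $|u|\le\log^2n$, and let tildes denote evaluation at $(\tilde\theta,\tilde\Sigma)$. Then, uniformly:*

1. *$\tilde\beta-\beta$ and $\tilde\kappa-\kappa$ are $O(|u|/n)$, and $n|\kappa|\le B|C_n|$.*
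2. *$\tilde N_nN_n^{-1}$ and its inverse are bounded. They tend to $I$ if $\tilde\Sigma-\Sigma\to0$.*
3. *If $u$, $C_n$ and $\zeta_n$ are bounded and $\tilde\Sigma-\Sigma\to0$, then $\tilde C_n=C_n+u_{11}+o(1)$ and $\tilde\zeta_n=\zeta_n+\mathcal Ju_2+o(1)$.*

**Proof:** We have

$$\tilde\Pi=\alpha^\dagger\beta'+\kappa+n^{-1}A^{-1}u_1\tau',\qquad\alpha^\dagger=\alpha+O(|u|/\sqrt n).\tag{8}$$

The definitions give $\beta'\beta_*=I$, $\alpha_*'\kappa=0$ and $\kappa\beta_*=0$. So the matrix $\alpha^\dagger\beta'+\kappa$ has coordinates $(\alpha^\dagger,\beta,\kappa)$, and the last term of (8) changes them by $O(|u|/n)$. The map $\kappa\mapsto A_1\kappa\beta_\perp$ is injective on matrices with $\alpha_*'\kappa=0$ and $\kappa\beta_*=0$, because $\alpha_*'\alpha$ and $(\beta_*,\beta_\perp)$ are nonsingular. This proves part 1.

The off-diagonal blocks of $\tilde N_nN_n^{-1}$ are $O(n^{-1/2})$ and $O(\sqrt n|\tilde\beta-\beta|)$. The diagonal blocks are continuous in the parameters, and are nonsingular when $\tilde\theta=\theta$. They equal the identity when also $\tilde\Sigma=\Sigma$. This proves part 2.

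For part 3, insert (8) in $\tilde C_n=n\tilde A_1\tilde\Pi\tilde\beta_\perp$. Both $\tilde A_1\alpha^\dagger$ and $\beta'\tilde\beta_\perp$ are $O(1/n)$, so the first term vanishes in the limit. The other two give $C_n+u_{11}+o(1)$. The claim for $\tilde\zeta_n$ is a first-order expansion of $h$. ■

**Lemma 4** *Let $\theta_n\to\theta_0$ within a chart, $F_n\in\mathcal F_j$, $\Sigma_n\to\Sigma$ and $C_n\to C$, with coordinates evaluated at $(\theta_n,\Sigma_n)$. Put $\varepsilon_t=Ae_t$. Then, jointly,*

$$N_nM_nN_n'\xrightarrow{d}\mathcal H=\begin{pmatrix}H&0\\0&I\end{pmatrix},\quad\sum_t\varepsilon_t(N_nx_t)'\xrightarrow{d}\left(\int d\bar W\,X',\ \Xi\right),\quad\frac{\tau'y_n}{\sqrt n}\xrightarrow{d}X(1).$$

*Here $\bar W$ is a standard Brownian motion in $\mathbb R^m$ whose first $q$ coordinates are the $W$ of (2), and $\Xi$ is an independent standard normal matrix. Also $\hat\Sigma_n\xrightarrow{p}\Sigma$.*

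**Proof:** By Lemma 3, $\kappa=O(1/n)$. Regard the data as generated by $\Pi=\alpha\beta'$ with errors $\tilde e_t=e_t+\kappa y_{t-1}$. Then $z_t=\sum_{i=1}^{t-1}\Psi_i\tilde e_{t-i}$, where the $\Psi_i$ decay geometrically, uniformly in $n$. Multiplying the model by $A_1$ and summing gives

$$\tau'y_t=A_1\sum_{i\le t}\tilde e_i+O(|z_{t+1}|),\qquad y_t=\beta_\perp\tau'y_t+O(|z_{t+1}|).$$

In the $L^2$ norm this implies $\|y_t\|\le B\sqrt n+(B/n)\sum_{i<t}\|y_i\|$. So $\|y_t\|\le B\sqrt n$ by Gronwall's inequality. Hence $z_t$ is within $Bn^{-1/2}$ of $z_t^0=\sum\Psi_ie_{t-i}$ in $L^2$.

Let $\eta_0=0$ and $\eta_t=(I+C_n/n)\eta_{t-1}+A_1e_t$. Since $A_1\kappa y_{t-1}=n^{-1}C_n\tau'y_{t-1}+O(|z_t|/n)$, a second use of Gronwall's inequality gives $\|\tau'y_t-\eta_t\|\le B$. We may therefore replace $(\tau'y_t,z_t)$ by $(\eta_t,z_t^0)$ in all three statistics.

What remains is the near-integrated limit theory of Phillips (1988), applied to an array. Over any fixed fraction of the sample, the averages of $z_t^0$ and $z_t^0z_t^{0\prime}-\Omega$ tend to zero in $L^2$. The martingale functional central limit theorem then shows that the scaled partial sums of $\varepsilon_t$ and $\varepsilon_tz_t^{0\prime}\Omega^{-1/2}$ converge to independent standard Brownian motions. The Lyapunov condition follows from the fourth moment bound.

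By continuous mapping, $n^{-1/2}\eta_{\lfloor n\cdot\rfloor}$ converges to $X$. Approximating this path by step functions gives $n^{-3/2}\sum\eta_{t-1}z_t^{0\prime}\xrightarrow{p}0$. The stochastic integral converges jointly because the integrators are martingales with bounded expected quadratic variation (Kurtz and Protter, 1991, Theorem 2.2). Finally, $\hat\Sigma_n=n^{-1}\sum e_te_t'+O(L_n/n)$. ■

Itô's formula gives $KH+HK'=X(1)X(1)'-I$. On $\mathcal C$ with $\delta\le1/2$ the matrix $K$ is stable, so this equation determines $H$:

$$H=H^0-\frac{H^1}\lambda,\qquad H^0=\int_0^\infty e^{Kt}e^{K't}dt,\qquad H^1=\int_0^\infty e^{Kt}vv'e^{K't}dt.\tag{9}$$

Here $0\le H^1\le H^0\le I/\lambda$.

**Lemma 5** *There are $\delta\le1/2$, $\lambda_0\ge100$ and a continuous function $f\ge c\lambda^{-q^2/2}$ on $\mathcal C$ such that, for every $C$, the density of $(K,v)$ on $\mathcal C$ is $fe^{-L_1/2}$.*

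**Proof:** The measure $e^{L_1/2}\mathrm P_C$ does not depend on $C$. So it suffices to find a continuous density for one $C$, and to bound the density under $\mathrm P_C$ at points where $K=C$. Arguing by contradiction, it is enough to prove the bound at points $(C,v_0)$ along an arbitrary sequence with

$$\lambda=-\operatorname{tr}C/q\to\infty,\qquad\bar C=C/\lambda\to-I,\qquad|v_0|<1.$$

In this proof $\lambda$ is this non-random number.

The process $Y(t)=\sqrt\lambda X(t/\lambda)$ on $[0,\lambda]$ has drift matrix $\bar C$ and a standard Brownian driver $\tilde W$. Let $S_a$ be the skew part of $S$ and put $V=\sqrt\lambda(S_a,\lambda H)$, a vector of dimension $q^2$. For $\omega=(\omega_1,\omega_2)$, with $\omega_1$ skew and $\omega_2$ symmetric,

$$\langle\omega,V\rangle=\lambda^{-1/2}\left(\int_0^\lambda(\omega_1Y)'d\tilde W+\int_0^\lambda Y'(\omega_1'\bar C+\omega_2)Y\,dt\right).$$

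Let $\mathcal G$ be causal convolution with $e^{\bar Ct}$ on $L^2([0,\lambda];\mathbb R^q)$. Then $\langle\omega,V-\mathrm EV\rangle$ is the double Wiener integral whose kernel is

$$\mathcal B=\lambda^{-1/2}\operatorname{sym}\left(\omega_1\mathcal G+\mathcal G^*(\omega_1'\bar C+\omega_2)\mathcal G\right).$$

Since $\|\mathcal G\|\le2$, we have $\|\mathcal B\|\le B|\omega|/\sqrt\lambda$.

When $\bar C=-I$, the term in $\omega_1'\bar C$ drops out. The two remaining kernels take skew and symmetric matrix values, so they are orthogonal. Their variances tend to $|\omega_1|^2/2$ and $2|\omega_2|^2\int(e^{-|t|}/2)^2dt=|\omega_2|^2/2$. Replacing $-I$ by $\bar C$ changes $\mathcal G$ by $o(1)$ in operator norm and by $o(\sqrt\lambda)$ in Hilbert-Schmidt norm. Hence $2\|\mathcal B\|_{HS}^2=(1/2+o(1))|\omega|^2$, uniformly in $\omega$.

Now condition on $Y(\lambda)=v_0$. The covariance matrix of $Y(\lambda)$ tends to $I/2$, so this fixes $q$ orthonormal coordinates of the noise at bounded values. The conditional law of $\langle\omega,V-\mathrm EV\rangle$ is that of

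$$\sum_i\mu_i(\xi_i^2-1)+\sum_i\nu_i\xi_i+\nu_0.$$

Here the $\xi_i$ are independent standard normals, the $\mu_i$ are the eigenvalues of $\mathcal B$ compressed to the other coordinates, and $\sum_{i\ge0}\nu_i^2\le B|\omega|^2/\lambda$. Compression changes $\|\mathcal B\|_{HS}^2$ by $O(|\omega|^2/\lambda)$. Thus

$$\max_i\mu_i^2\le B|\omega|^2/\lambda,\qquad2\sum_i\mu_i^2=(1/2+o(1))|\omega|^2.$$

It follows that the conditional characteristic function tends to $e^{-|\omega|^2/4}$. By concavity of the logarithm, its modulus is at most

$$\prod_i(1+4\mu_i^2)^{-1/4}\le(1+B|\omega|^2/\lambda)^{-c\lambda}.$$

For large $\lambda$ this is below a fixed integrable function, whatever the value of $v_0$. Fourier inversion shows that the conditional density is jointly continuous in its argument and $v_0$. It also shows that, along our sequence, the conditional density of $V-\mathrm EV$ converges uniformly to the $\mathrm N(0,I/2)$ density.

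Put $P=\int_0^\infty e^{\bar Ct}e^{\bar C't}dt$. By (9), the value of $(S_a,\lambda H)$ at $(K,v)=(C,v_0)$ is $(\operatorname{skew}(\bar CP),P)+O(1/\lambda)$. So is its mean, since $\mathrm ES=C\,\mathrm EH$. Therefore the conditional density of $(S_a,\lambda H)$ at that value is at least $c\lambda^{q^2/2}$.

For fixed $X(1)=x$ we have $K/\lambda=(S_a+(xx'-I)/2)(\lambda H)^{-1}$. This map has the smooth inverse given by (9). Its differential tends to $2\,dS_a+2\,d(\lambda H)$, which is nonsingular. So the conditional density of $K$ at $C$ is at least $c\lambda^{-q^2/2}$.

Finally, the density of $X(1)$ at $v_0/\sqrt\lambda$ is at least $c\lambda^{q/2}$, and the change from $X(1)$ to $v$ at fixed $K$ contributes $\lambda^{-q/2}$. ■

**Lemma 6** *For $C\ne0$ let $Q=|C|_H^2$, $U=\int(CX)'dW$ and $t_C=U/\sqrt Q$. Then $\mathrm Et_C^2\le5$.*

**Proof:** For real $\nu$, $\exp(\nu U-\nu^2Q/2)$ is a likelihood ratio. Integrate it against the Cauchy density with scale $\sigma$, chosen so that $V=\sigma^2Q$ has mean 6. With $\xi$ an independent standard normal, Jensen's inequality gives

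$$1=\mathrm E\left[\frac{e^{t_C^2/2}\sqrt{2V/\pi}}{V+(t_C+\xi)^2}\right]\ge\mathrm E\left[\frac{e^{t_C^2/2}\sqrt{2V/\pi}}{V+t_C^2+1}\right].$$

Now $V/6$ is a convex combination of $\chi_1^2$ variables, so $\mathrm E\log(V/6)\ge\mathrm E\log\chi_1^2>-1.28$. Taking logarithms and using Jensen's inequality again shows that $y=\mathrm Et_C^2$ is finite and satisfies

$$y-2\log(7+y)\le\log(\pi/12)+1.28<0.$$

The left side is increasing in $y$ and is positive at $y=5$. ■

For the next two lemmas write $\vartheta=(C,\zeta)$ and $\hat\vartheta=(K,Z)$. Let $\Lambda_\vartheta$ be the likelihood ratio against $0$, and let $\|\cdot\|$ be the norm of the loss. For a finite, compactly supported measure $\pi$ define

$$\Delta(\pi)=\mathrm E_0\frac{\|\int(\vartheta-\hat\vartheta)\Lambda_\vartheta\,d\pi\|^2}{\int\Lambda_\vartheta\,d\pi}.$$

This is the integrated risk reduction of the posterior mean, so $\int G\,d\pi\le\Delta(\pi)$ for every correction. The next lemma follows the method of Blyth (1951).

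**Lemma 7** *If $d\le2$, then for every $\vartheta_0$ the ratio $\Delta(\pi)/\pi\{\vartheta_0\}$ can be made arbitrarily small.*

**Proof:** The case $d=0$ is trivial. Otherwise $(q,s)$ is $(1,0)$, $(0,1)$ or $(0,2)$. In the last two cases set $H=1$.

In the first case put $k=\sqrt{C^2+2\nu}$ for $\nu>0$. Changing the drift to $k$ and using $S=(X(1)^2-1)/2$ gives

$$\mathrm E_Ce^{-\nu H}=e^{(k-C)/2}\left(1+(k-C)\frac{e^{2k}-1}{2k}\right)^{-1/2}\le e^{-(k+C)/2}\sqrt{\frac{2k}{k-C}}.$$

Integrating with $d\nu=k\,dk$ over $k>|C|$ yields $\mathrm E_CH^{-1}\le B(1+|C|)$.

For $R>1$ let $\rho(\vartheta)$ be $2-\log|\vartheta|/\log R$, truncated to $[0,1]$. In all three cases

$$I_R=\int|\nabla\rho|^2\,\mathrm E_\vartheta H^{-1}\,d\vartheta=O(1/\log R).$$

Take $\pi=\rho^2d\vartheta+\eta\delta_{\vartheta_0}$. Since $\nabla\Lambda_\vartheta=H(\hat\vartheta-\vartheta)\Lambda_\vartheta$, integration by parts and the Cauchy-Schwarz inequality give $\Delta(\rho^2d\vartheta)\le4I_R$. Hence

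$$\frac{\Delta(\pi)}\eta\le\frac{8I_R}\eta+2\,\mathrm E_{\vartheta_0}\left[L\,\frac{\eta\Lambda_{\vartheta_0}}{\eta\Lambda_{\vartheta_0}+\int_{|\vartheta|\le1}\Lambda_\vartheta\,d\vartheta}\right].$$

Let $R\to\infty$ and then $\eta\to0$. ■

**Lemma 8** *Fix a normal law $F$. Suppose that $\Theta_1$ has relative interior and that an estimator satisfies $\liminf_n\inf_{\Theta_1}G_n\ge g$. Then $g\le\Delta(\delta_0)=\bar g$. If also $\liminf_n\inf_\Theta G_n\ge0$, then $g\,\pi\{0\}\le\Delta(\pi)$ for every $\pi$.*

**Proof:** Evaluate the coordinates at an interior point $\theta_0$, and write $\theta_n(u)=\theta_0+A^{-1}uN_n$. The log-likelihood ratio is quadratic in $u$, with the coefficients in Lemma 4. So it converges to that of the experiment in which we observe

$$d\bar X=u_1X\,dt+d\bar W\qquad\text{and}\qquad u_2+\Xi,$$

where $X$ is the first $q$ coordinates of $\bar X$.

By Lemma 2, $\mathrm EL_n$ is bounded at $\theta_0$, and hence so is the risk of $T_n$. Thus $A(T_n-\theta_0)N_n^{-1}$ is tight. Along a subsequence it converges to some $\bar T$, jointly with the statistics of Lemma 4. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the same vector converges under $\theta_n(u_n)$ whenever $u_n\to u$, with the limit law tilted by the limiting likelihood ratio. Let $\hat u$ be the limiting least squares estimator. Lemma 2 and Fatou's lemma give, along the subsequence,

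$$G^*(u):=\mathrm E_u|\hat u-u|_{\mathcal H}^2-\mathrm E_u|\bar T-u|_{\mathcal H}^2\ge\limsup G_n(\theta_n(u_n),F).$$

Split $u$ into $\vartheta=(u_{11},\mathcal Ju_2)$ and a nuisance part $\nu$, consisting of $u_{21}$ and the component of $u_2$ in the kernel of $\mathcal J$. If $\vartheta=0$, Lemma 3 gives $\kappa=o(1/n)$ and $h=o(n^{-1/2})$ at $\theta_n(u)$. Subtract $\kappa$ from $\Pi$. Then solve $h=0$ by a short-run move of size $o(n^{-1/2})$, using Assumption 2 and the implicit function theorem. This produces $u_n\to u$ with $\theta_n(u_n)\in\Theta_1$. Hence $G^*\ge g$ when $\vartheta=0$. Under the second hypothesis, $G^*\ge0$ everywhere.

Give $(\vartheta,\nu)$ the prior $\pi\otimes\mathrm N(0,aI)$. The likelihood factors and the loss is a sum over the two parts. The $\vartheta$ part is the problem (2). Given $X$, the $\nu$ part is a normal location problem with some information matrix $\mathcal I>0$. So the integral of $G^*$ is at most

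$$\Delta(\pi)+\int\mathrm E_\vartheta\operatorname{tr}(I+a\mathcal I)^{-1}d\pi.$$

Let $a\to\infty$. The first claim is the case $\pi=\delta_0$. ■

**Proof of Theorem 1:** Part 1 follows from Theorem 2, together with Theorem 3 if $q\ge1$ and Theorem 4 if $q=0$. Part 2 follows from Lemmas 7 and 8. ■

**Proof of Theorem 2:** Choose $k>1$ so that $(1/k,k)$ contains the eigenvalues of $\Sigma$ on $\mathcal F_j$ and those of $H$ on the support of $\gamma$, with room to spare. By convexity of the loss,

$$G_n\ge\sum_i\mathrm E\left[\chi_i(\hat\theta_n)\{L_n-\ell_n(\hat\theta_n-\delta_{in},\theta)\}\right].\tag{10}$$

Take any sequence $(\theta_n,F_n)$ in $\Theta\times\mathcal F_j$. Consider one term and drop the index $i$. Let $\mathcal E_n$ be the event that $\chi(\hat\theta_n)\delta_n\ne0$. The integrand is bounded in absolute value by $B(1+\sqrt{L_n})1_{\mathcal E_n}$.

We first show that this bound is uniformly integrable. On $\mathcal E_n$ we have $cnI\le M_n\le Bn^2I$, so Lemma 1 gives $\mathrm EL_n1_{\mathcal E_n}\le B\log n$. The part of $\mathcal E_n$ where $L_n>\log^3n$ therefore contributes $o(1)$ to the mean of the bound.

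On the remaining part $\mathcal E_n'$ we have

$$\theta_n=\hat\theta_n+\hat A^{-1}u\hat N_n,\qquad|u|^2\le BL_n.\tag{11}$$

If $\mathcal E_n'$ is non-empty and $n$ is large, then $\theta_n$ is in the chart. By Lemma 3, on $\mathcal E_n'$ the matrix $M_n$ lies between fixed multiples of the non-random matrix $(N_n'N_n)^{-1}$, evaluated at $(\theta_n,\Sigma_n)$. A second use of Lemma 1 gives $\mathrm EL_n1_{\mathcal E_n'}\le B$. This proves uniform integrability.

If $\mathrm P(\mathcal E_n)\to0$, the term tends to zero. Otherwise, along a subsequence, $\mathcal E_n\cap\{L_n\le t\}$ is non-empty for some fixed $t$. On that event $\hat C_n$, $\hat\zeta_n$ and the $u$ in (11) are bounded. By Lemma 3, the non-random quantities $n\kappa(\theta_n)$ and $\sqrt nh(\theta_n)$ are then bounded, and $\theta_n$ approaches the support of $\chi$. Pass to a further subsequence with $\theta_n\to\theta_0$, $\Sigma_n\to\Sigma$, $C_n\to C$ and $\zeta_n\to\zeta$.

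By Lemma 4, $\hat\theta_n=\theta_n+A^{-1}\hat uN_n$ with $\hat u=O_p(1)$, and $(\hat u_{11},\mathcal J\hat u_2)$ converges to $(K-C,Z-\zeta)$. By Lemma 3, the argument of $\gamma$ converges jointly to $(K,X(1),H,Z)$, and $\hat N_nN_n^{-1}\xrightarrow{p}I$. The probability that a non-zero $\delta_n$ is reset tends to zero. Since $\mathcal H$ is block diagonal and $\mathcal{JJ}^*=I$, the term converges to $\chi(\theta_0)G(C,\zeta,\gamma)$.

Summing in (10) gives the first inequality in (4). If $\theta_n\in\Theta_1$ tends to $\theta_0$, the last calculation applies with $(C,\zeta)=(0,0)$ to every $\chi_i$ whose support contains $\theta_0$. The other terms tend to zero. This gives the second inequality.

For the final claim, choose increasing $n_j$ so that for $n\ge n_j$ the estimator built from $\gamma^j$ meets both bounds in (4) to within $1/j$. Take any $j_n\to\infty$ with $n_{j_n}\le n$. ■

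**Proof of Theorem 3:** Suppose that $d\le2$ and $G\ge0$ everywhere. Then $G(\vartheta_0)\pi\{\vartheta_0\}\le\Delta(\pi)$, so $G(\vartheta_0)=0$ by Lemma 7. This is admissibility. The case $q=0$, $s\ge3$ is covered by Theorem 4.

Now let $q\ge1$ and $r=q^2+s\ge2$. In the coordinates $(K,v,Z)$ consider the vector field

$$\mathcal V=\langle K,\partial_K\rangle+\tfrac12\langle Z,\partial_Z\rangle.$$

Its divergence is $q^2+s/2$, and $\mathcal V\lambda=\lambda$. The matrices $H^0$ and $H^1$ in (9) are homogeneous of degree $-1$ in $K$. Hence

$$\mathcal VH=-H^0+2H^1/\lambda\le-H/2.$$

So for every $(C,\zeta)$,

$$\mathcal VL\le2\langle K,K-C\rangle_H+Z'(Z-\zeta)-L_1/2.\tag{12}$$

Let $\psi_R=\psi\,\phi(\lambda/R)$, with weight $w_R$ and correction $\gamma^R$. By Lemma 5, $w\le B\epsilon/\lambda$. On the support of $\psi$ we have $|K|_H^2+|Z|^2/4\le B\lambda$. Expanding the loss and using (12),

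$$G(C,\zeta,\gamma^R)\ge\mathrm E\left[w_R(\mathcal VL+L_1/2-B_1\epsilon)\right],\tag{13}$$

where $B_1$ does not depend on $C$, $\zeta$, $R$ or $\epsilon$.

The factor $f$ in the density cancels the one in $w_R$. Since $\psi_R$ is smooth with compact support in $\mathcal C\times\mathbb R^s$, integration by parts gives

$$\mathrm E[w_R\mathcal VL]=\frac\epsilon{(2\pi)^{s/2}}\int\psi_R(\mathcal VL)e^{-L/2}=\frac\epsilon{(2\pi)^{s/2}}\int2\operatorname{div}(\psi_R\mathcal V)e^{-L/2}.$$

The last three factors of $\psi$ are constant along $\mathcal V$, and $\phi(\lambda_0/\lambda)$ is non-decreasing along it. Therefore

$$2\operatorname{div}(\psi_R\mathcal V)\ge(r-2)\psi_R-B\psi\,1(\lambda\ge R/4).$$

Since $w\le B/R$ when $\lambda\ge R/4$, (13) yields, uniformly in $(C,\zeta)$,

$$G(C,\zeta,\gamma^R)\ge\mathrm E\left[w\left(r-2+\tfrac12\min(L_1,1)-B_1\epsilon\right)\right]-B/R.\tag{14}$$

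If $r\ge3$ and $\epsilon$ is small, the expectation is at least $\mathrm Ew/2$.

If $r=2$, then $q=s=1$. We claim that

$$\mathrm E[w\min(L_1,1)]\ge\mathrm Ew/(4+8e^{16}).\tag{15}$$

Fix $(v,Z)$ and put $a=-C$. Here $K=-\lambda$ and $H=(1-v^2/\lambda)/(2\lambda)$, so

$$\frac{(\lambda-a)^2}{4\lambda}\le L_1\le\frac{(\lambda-a)^2}{2\lambda}.$$

Where $L_1\ge1/4$ we have $1\le4\min(L_1,1)$. If $L_1<1/4$ for some $\lambda>\lambda_0$, then $a\ge90$ and all such $\lambda$ lie in $I=[a-2\sqrt a,a+2\sqrt a]$. On $I'=I+6\sqrt a$ we have $2\le L_1\le32$. Both intervals lie in $[a/2,2a]$, and $\lambda^{3/2}\psi$ is non-decreasing in $\lambda$. Hence

$$\int_I\psi e^{-L_1/2}d\lambda\le8\int_{I'}\psi\,d\lambda\le8e^{16}\int_{I'}\psi\min(L_1,1)e^{-L_1/2}d\lambda.$$

Multiplying by $e^{-|Z-\zeta|^2/2}$ and integrating over $(v,Z)$ proves (15).

In both cases, for small $\epsilon$, (14) gives $G(C,\zeta,\gamma^R)\ge c\,\mathrm Ew-B/R$. The corrections are bounded in the norm of the loss, so $G(C,\zeta,\gamma^R)\to G(C,\zeta,\gamma)$ by dominated convergence. Thus $G(C,\zeta,\gamma)\ge c\,\mathrm Ew>0$.

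Finally, (9) confines $H$ to a compact set of positive definite matrices on the support of $\psi_R$. Multiplying $\gamma^R$ by a continuous cutoff in $H$ which equals one on that set makes it compact, and leaves it unchanged almost surely. So $\gamma$ is approximable. ■

**Proof of Theorem 4:** For $C\ne0$, decompose $K$ into its component along $C$ and an $H$-orthogonal remainder $K^\perp$. The first has signed length $\sqrt Q+t_C$. Hence

$$\langle K,K-C\rangle_H=t_C(\sqrt Q+t_C)+|K^\perp|_H^2\ge-|t_C|\sqrt{D_1}.$$

The inequality also holds for $C=0$ if we set $t_0=0$. So moving $K$ a distance $\varrho$ towards zero raises its loss by at most

$$\varrho^2+2\varrho|t_C|.\tag{16}$$

In (6), $\varrho=\min(\sqrt{D_1},b^2/\sqrt{D_1})\le b$, and $b$ is independent of $t_C$. By Lemma 6, the expected increase is at most $\mathrm E(b^2+2\sqrt5\,b)=(s-2)\mathrm Ew_2$.

By Stein's identity, the risk reduction in the normal block is

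$$\mathrm E\left[\frac{(s-2)^2}{D_2}1(D_2\ge s-2)+(2s-D_2)1(D_2<s-2)\right]\ge(s-2)\mathrm Ew_2+4\mathrm P(D_2<s-2).$$

Hence $G>0$ everywhere. At $(0,0)$ the normal block has risk at most 2 (James and Stein, 1961). The other block has loss $(1-w_1)^2D_1\le(D_1-b^2)_+$. So $G(0,0,\gamma)$ is at least (7).

For approximability take $\gamma^j=\chi^j\phi(D_2/j)\gamma$. Here the $\chi^j(K,X(1),H)\in[0,1]$ are continuous with compact support in $\{H>0\}$, and equal one on sets which exhaust that domain. Since $\gamma$ is bounded in the norm of the loss, $G(C,\zeta,\gamma^j)\to G(C,\zeta,\gamma)$ locally uniformly.

It remains to consider $|C_j|+|\zeta_j|\to\infty$. If $|\zeta_j|\to\infty$, then $b\xrightarrow{p}0$. If $|C_j|\to\infty$, then $D_1\xrightarrow{p}\infty$, because

$$\mathrm P_C(D_1\le t)\le e^{t/2}\,\mathrm E_0e^{-|K-C|_H^2/2}\to0.$$

Either way $\varrho$ is bounded and tends to zero in probability, so the mean of (16) tends to zero by Lemma 6.

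In the normal block, the factor $\phi(D_2/j)$ changes the correction by $O(j^{-1/2})$ uniformly, so the risk reduction stays above $-Bj^{-1/2}$. The factor $\chi^j$ is independent of $Z$, and by convexity it preserves this bound. Thus $\gamma$ is approximable.

Theorem 2 now gives the safe estimator, and Lemma 8 gives the upper bound. ■

**Proof of Theorem 5:** Take $C=\operatorname{diag}(\mu,0,\dots,0)$ and let $\mu\to\infty$. Let $Y$ be the first coordinate of $X$, and define $Q$ and $U$ as in Lemma 6. Put $\sigma^2=\mathrm EQ$, so that $\sigma^2\le(e^{2\mu}-1)/4$ and $\sigma^2\sim e^{2\mu}/4$. Choose $\zeta$ with $|\zeta|=\sigma$.

In mean square on $[0,1]$, $(\mu/\sigma)Y(t)=\xi\sqrt{2\mu}\,e^{\mu(t-1)}+o(1)$, with $\xi$ standard normal. The deterministic factor has norm tending to one and tends weakly to zero. So after this rescaling $H$ has a block diagonal, positive definite limit. Lemma 2 gives $\mathrm EL^2=O(1)$.

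Let $U^*=U+\zeta'(Z-\zeta)$, whose variance is $2\sigma^2$. Then $D=D_1+D_2=\sigma^2+Q+2U^*+L$, and

$$G\le2\,\mathrm E\left[(a/D)_1(L+U^*)\right].$$

We have $D\ge\sigma^2/4$ except on an event of probability at most $e^{-\sigma^2/8}$, whose contribution is $o(\sigma^{-2})$. Off that event and for large $\mu$,

$$\left|\left(\frac aD\right)_1-\frac a{\sigma^2+Q}\right|\le\frac{4a(2|U^*|+L)}{\sigma^4}.$$

Since $Z$ is independent of $Q$, it follows that

$$\sigma^2G\le2a\,\mathrm E[U\varphi(Q)]+O(1),\qquad\varphi(y)=\frac{\sigma^2}{\sigma^2+y}.\tag{17}$$

Hold $\varphi$ fixed. Brownian scaling gives

$$\mathrm E_{\mu\nu}\,\varphi\left(\mu^2\nu^2\int_0^1Y^2\right)=\mathrm E_\mu\,\varphi\left(\mu^2\int_0^\nu Y^2\right).$$

Differentiating at $\nu=1$ yields

$$\mathrm E[U\varphi(Q)]=\mathrm E\left[\varphi'(Q)(\mu^2Y(1)^2-2Q)\right]\le\frac12-\mathrm E\frac{\sigma^2\mu^2Y(1)^2}{(\sigma^2+Q)^2}.$$

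The centered normal variable $\mu Y(1)$ has variance at least $2\mu\sigma^2$. So with probability at least $0.3-0.1$ we have both $\mu^2Y(1)^2\ge2\mu\sigma^2$ and $Q\le10\sigma^2$. Therefore $\mathrm E[U\varphi(Q)]\le1/2-c\mu$, and the right side of (17) is negative for large $\mu$.

For the random walk, $q=m$ and $s=m^2(p-1)\ge1$, and there is no nuisance part. Take normal errors and $\theta_n=A^{-1}uN_n$, where $u$ corresponds to the $(C,\zeta)$ just found. The squared size of the correction in (1) is at most $an^{-1}\sum e_t'\Sigma^{-1}e_t$. By Lemmas 2, 3 and 4, $G_n(\theta_n,F)\to G(C,\zeta,\gamma)<0$. ■
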